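# The Complexity of Exact Subgame Resolving for Extensive-Form Correlated Equilibrium, With and Without Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator who resolves subgames online can improve an *extensive-form correlated equilibrium* (EFCE) during play. The safe resolving of Ling and Fang rests on two premises: the mediator is bound by an algorithm announced in advance, and working on subgames is cheaper than solving the game tree. We test both, for two-player games without chance and with exact incentive constraints.

(i) We define *credible* EFCEs, which survive when the mediator may maximize welfare afresh in each of a given family of nested subgames. On explicit game trees, where an optimal EFCE takes polynomial time, deciding whether a credible EFCE meets a welfare target is $\Sigma_k^p$-complete for each fixed nesting depth $k\ge1$. With unbounded nesting it is complete for alternating exponential time with polynomially many alternations, and hence NEXP-hard.

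(ii) With commitment, we consider finite-horizon simultaneous-move games given as graphs, so that repeated subgames are listed once. Deciding whether a pure blueprint has a safe refinement of higher welfare is EXP-complete.

All hardness results hold with a constant gap in welfare.

## 1 Introduction

A mediator who gives private advice can lead self-interested players to outcomes that independent play cannot sustain. In sequential games this idea is captured by EFCE (von Stengel and Forges 2008). For two players and no chance moves, a welfare-maximizing EFCE solves a linear program (LP) of size polynomial in the game tree. The tree itself, however, is often enormous.

Zero-sum solvers meet this difficulty by starting from a rough *blueprint* and recomputing it in the subgames that play actually reaches (Burch, Johanson, and Bowling 2014; Brown and Sandholm 2017). Ling and Fang (2022) carried this method over to EFCE. Their mediator announces a resolving algorithm that is *safe*: it never creates or enlarges a profitable deviation. Two questions remain. Once a subgame begins, earlier decisions are sunk, and a mediator who values welfare would like to drop the constraints that protected them. What happens if it cannot commit to keeping them? And if it can, is there always a safe resolver that finds an available gain at far less cost than solving the tree?

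In this paper we answer both questions for two-player games without chance. First, we formalize resolving without commitment and show that each nested opportunity to resolve costs exactly one level of the polynomial hierarchy. The hierarchy does not end at PSPACE, as one might expect, but at a class $\mathrm{AEXP}_{\rm pol}$ containing NEXP. Second, we show that finding a safe improvement is EXP-complete in games given as graphs, even though every stage ends in a proper subgame and the distinct subgames are listed in the input.

| Mediator | Input | Meeting a welfare target |
|---|---|---|
| Committed | Game tree | P (von Stengel and Forges) |
| Free at $k$ nested levels | Game tree | $\Sigma_k^p$-complete (Theorem 1) |
| Free at any number of levels | Game tree | $\mathrm{AEXP}_{\rm pol}$-complete (Theorem 1) |
| Committed | Stage graph | EXP-complete (Theorem 2) |

The last two rows exclude polynomial-time algorithms unconditionally. All our results concern exact incentive constraints, as in the definition of safety. The last two rows exploit probabilities with exponentially many digits, and we claim no such hardness for approximate incentives.

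## 2 Background and Related Work

Let $\mathcal G$ be a finite game between $P_1$ and $P_2$ with perfect recall, rational payoffs and no chance moves. A *sequence* of a player is either empty or an information set (infoset) together with an action there.

### Extensive-Form Correlated Equilibria

The mediator draws a pure strategy profile and reveals each action when its infoset is reached. A player who disobeys receives no further advice.

The *correlation plan* $\xi[\sigma_1,\sigma_2]$ is the probability that the profile prescribes both sequences, including the earlier actions that lead to them. It is recorded for *relevant* pairs: those in which one sequence is empty or the two infosets meet a common path. We write $\Xi$ for the set of plans. The *welfare* of a plan is the expected sum of payoffs under obedient play.

For a *trigger sequence* $\sigma^!=(I,a)$, the *exploitability* $\delta^*(\xi;\sigma^!)$ is the largest expected gain from obeying until $a$ is recommended at $I$ and disobeying there. It is not conditioned on reaching $I$. A plan is an EFCE if all exploitabilities are at most $0$.

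We use three facts of von Stengel and Forges (2008), in the formulation of Ling and Fang (2022):

- $\Xi$ is described by polynomially many linear constraints.
- $\delta^*$ is computed by polynomially many linear operations and maxima.
- $\delta^*\le0$ can be written with polynomially many linear constraints and auxiliary variables.

### Subgames

**Definition 1 (Subgames and refinements).** A *subgame* $S$ is a set of nodes that is closed under descendants and splits no infoset. A plan $\xi'\in\Xi$ is a *refinement of $\xi$ in $S$* if it agrees with $\xi$ on every relevant pair in which neither sequence ends in $S$. It is *safe* if $\delta^*(\xi';\sigma^!)\le\max(0,\delta^*(\xi;\sigma^!))$ for all $\sigma^!$.

In particular, a refinement of an EFCE is safe exactly when it is an EFCE.

### Complexity

$\mathrm{AEXP}_{\rm pol}$ is the class of languages decided by alternating machines in time $2^{\mathrm{poly}(n)}$ with $\mathrm{poly}(n)$ alternations. It lies between NEXP and EXPSPACE.

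Consider first-order sentences over the reals whose atoms are linear inequalities with rational coefficients. Their truth is decidable in $\mathrm{AEXP}_{\rm pol}$ (Berman 1980). For a fixed number $k$ of quantifier blocks, the first existential, it is decidable in $\Sigma_k^p$ (Sontag 1985).

**Resolving and commitment.** Safe resolving has also been studied for Stackelberg equilibria (Ling and Brown 2021) and multiplayer games (Li and Huang 2026). Our credibility notion adapts consistent planning (Strotz 1955; Kydland and Prescott 1977). It is related to renegotiation (Bernheim and Ray 1989) and to limited commitment in mechanism design (Doval and Skreta 2022).

The closest complexity result is that of Jeroslow (1985), who showed that multilevel LPs are hard for the levels of the polynomial hierarchy. His decision makers have different objectives, whereas our mediator maximizes the same welfare throughout. Cheval et al. (2025) proved PSPACE-hardness for optimal normal-form correlated equilibria on multiplayer trees with chance.

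**Games on graphs.** Equilibrium payoff sets can be described recursively (Abreu, Pearce, and Stacchetti 1990; Murray and Gordon 2007). This leads to efficient algorithms for a fixed number of players when incentives are approximate (Gan and Majumdar 2025). The closest work to Theorem 2 is by Zhang, Cheng, and Conitzer (2023). For two-player turn-taking games they compute an approximately optimal approximate EFCE, in time polynomial in the graph and in $\log(1/\varepsilon)$. They also observe that exact payoff frontiers can be doubly exponentially fine.

**Borrowed techniques.** We reuse a subformula through a universal quantifier as in Stockmeyer and Meyer (1973) and Fischer and Rabin (1974), and encode stacks by reals as in Siegelmann and Sontag (1995). Our approximation of a parabola accelerates the folding constructions of Ben-Tal and Nemirovski (2001) and Yarotsky (2017).

## 3 Resolving With and Without Commitment

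**Resolving without commitment.** A *schedule* is a family of subgames, any two of which are nested or disjoint. Its *depth* is the length of its longest nested chain.

On entering a scheduled subgame, the mediator may publicly replace its plan by a refinement, which binds it until the next scheduled subgame. It must still induce obedience from then on, and everyone anticipates its later replacements. Call $\xi$ *obedient in $S$* if $\delta^*(\xi;\sigma^!)\le0$ for all triggers in $S$.

**Definition 2 (Credible EFCE).** Working outward from the smallest scheduled subgames:

- A plan is *admissible in $S$* if it is obedient in $S$ and stable in every scheduled subgame strictly inside $S$.
- It is *stable in $S$* if it is admissible in $S$ and no admissible refinement in $S$ has higher welfare.

An EFCE is *credible* if it is stable in every scheduled subgame.

In a smallest subgame, the mediator thus solves the welfare LP of Ling and Fang with zero exploitability required inside the subgame, and without their constraints for earlier triggers. Ties may be broken in favor of the earlier plan.

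For example, let $P_1$ hide a coin and $P_2$ guess it. A correct guess pays $(-1,2)$ and a wrong one pays $(0,0)$. If $P_2$'s move is a scheduled subgame, every stable plan tells $P_2$ the side recommended to $P_1$. Then $P_1$ disobeys, so no credible EFCE exists. Our hardness result does not rely on such failures of existence.

**Theorem 1 (Resolving without commitment).** *Given an explicit two-player game tree without chance, a schedule and a rational target, deciding whether some credible EFCE has welfare at least the target is*

1. *$\Sigma_k^p$-complete for schedules of any fixed depth $k\ge1$;*
2. *$\mathrm{AEXP}_{\rm pol}$-complete for schedules of unrestricted depth.*

*Hardness holds when the schedule is a chain, payoffs lie in $[-1,1]$, and a pure credible EFCE of welfare $0$ is given. It holds under the promise that either some credible EFCE has welfare at least $1/2$ or none has positive welfare.*

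**Resolving with commitment.** For the second question we choose games that look ideal for decomposition.

**Definition 3 (Stage graph).** A *stage graph* is a finite acyclic collection of *states* with a designated root. Each state is a matrix whose cells contain either a payoff pair or a later state. The players simultaneously choose a row and a column, and both choices then become public.

Unfolding the graph gives a game without chance in which each visit to a state starts a subgame with a single root. Below, a refinement may change the advice from the first stage onward.

**Theorem 2 (Safe resolving).** *Deciding whether a two-player stage graph has an EFCE that meets a welfare target is EXP-complete. So is deciding whether a pure blueprint, given as one cell per state, has a safe refinement of higher welfare.*

*Hardness holds with payoffs in $[-1,1]$, a bounded number of actions per state, and a blueprint that is an EFCE of welfare $0$. For a constant $\alpha>0$, it holds under the promise that either some safe refinement has welfare at least $\alpha$ or none has positive welfare.*

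**Corollary 1.** *Consider any safe resolver for stage graphs that strictly improves welfare whenever a safe refinement does. The support of its first recommendation cannot be computed in polynomial time. It cannot be computed in polynomial space unless $\mathrm{PSPACE}=\mathrm{EXP}$.*

The next two sections give the constructions. The remaining proofs are in the appendix.

## 4 Simulating Alternation with Credible Resolving

We reduce from a program in which each level wants the next one to do badly.

**Definition 4 (Ladder).** A *ladder* of height $k$ has variable blocks $x^0,\dots,x^k$ and functions $g_i=\min_r\ell_{ir}(x^0,\dots,x^i)$, where the $\ell_{ir}$ are rational affine functions. Given *caps* $m_j\in[1,2]$, coordinate $x_j$ ranges over $[0,m_j]$. Set $V_{k+1}=0$ and

$$V_i(x^0,\dots,x^{i-1})=\max_{x^i}\,[\,g_i-V_{i+1}\,].\tag{1}$$

We require that the *value* $V_0$ not depend on the caps.

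**Lemma 1.** *Deciding whether a ladder has $V_0\ge0$ is $\Sigma_k^p$-hard for each fixed height $k\ge1$, and $\mathrm{AEXP}_{\rm pol}$-hard for unrestricted height.*

**The game.** There are rounds $0,\dots,k$ and $J$ *slots*:

- a reference slot $*$;
- a data slot for each ladder coordinate, belonging to the round of its block;
- for each $i\ge1$, a transfer slot $t_i$ and a veto slot $d_i$, belonging to round $i$.

First $P_1$ either opts out, ending the game, or privately picks a slot. In round $i$, if its slot belongs to that round, $P_1$ privately picks a bit. Then $P_2$, who has seen neither slot nor bit, passes or ends the game with an *objection*. In round $i\ge1$ there is one objection for each $\ell_{ir}$.

After the last pass the game ends, with one exception. If $P_1$ holds a transfer slot with bit $1$, then $P_2$ is shown this slot and chooses to *pay* or *withhold*.

The tree has polynomial size. The schedule is $S_1\supset\dots\supset S_k$, where $S_i$ consists of the nodes after the pass in round $i-1$.

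**Payoffs.** A linear form $\sum_j(a_jm_j+b_jx_j)$ denotes the payoff $a_j+b_j\beta$ when $P_1$ holds slot $j$ with bit $\beta$. If $m_j$ is the probability of slot $j$, and $x_j$ that of slot $j$ with bit $1$, the form gives the expected payoff.

We read $\ell_{ir}$ as a form by multiplying its constant term by $m_*$. Let $\|\cdot\|$ be the sum of absolute coefficients, and let $\mathbf 1=\sum_jm_j$. For $i=k,\dots,1$ define

$$\begin{aligned}
\kappa_i&=1+\|U_{>i}\|+\max_r\|\ell_{ir}\|, & D_i&=4J\kappa_i,\\
U_i&=4D_i(x_{d_i}-x_{t_i}), & W_i&=4D_i(x_{d_i}+x_{t_i}),
\end{aligned}$$

$$A_{ir}=\tfrac12\ell_{ir}+\kappa_i\mathbf 1+2D_i(m_{t_i}-x_{t_i})-D_ix_{d_i}.$$

Subscripts such as $>i$ denote sums over rounds, and $U,W$ are the sums over all rounds. All coefficients have polynomially many bits. Objections in round $0$ are specified in Appendix B. The other payoffs are as follows.

| Outcome | $P_1$ | $P_2$ |
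|---|---|---|
| $P_1$ opts out | $0$ | $0$ |
| $P_2$ always passes, and pays if asked | $W-U$ | $U$ |
| $P_2$ withholds | $0$ | $U-\mathbf 1$ |
| Objection $r$ in round $i\ge1$ | $-x_{d_i}$ | $U_{\le i}-A_{ir}$ |

**Stable plans.** Let $M_j$ be the probability that obedient play enters $S_i$ with slot $j$. The plan *enters $S_i$ in balance* if $M_*>0$ and $M_*\le M_j\le2M_*$ for all $j$. Its *profile* $(m,x)$ then has $m_j=M_j/M_*$. Likewise, $x_j$ is the probability of entering $S_i$ with slot $j$ and choosing bit $1$, before or after entry, divided by $M_*$. The $m_j$ of the data slots serve as the ladder's caps.

If $P_2$ is always advised to pass, it is willing to do so in round $h$ exactly when

$$U_{>h}+\min_rA_{hr}\ge0.\tag{$C_h$}$$

Call a profile *greedy from round $i$* if, for each $h\ge i$, the block $x^h$ attains the maximum in (1), $x_{d_h}=m_{d_h}$, and $(C_h)$ is tight.

**Lemma 2.** *Let $i\ge1$ and let $\xi$ enter $S_i$ in balance. Then $\xi$ has a refinement that is stable in $S_i$. Moreover, $\xi$ is stable in $S_i$ if and only if it is obedient in $S_i$ and its profile is greedy from round $i$. In that case*

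$$U_{\ge i}=\lambda_i(m)-V_i(x^0,\dots,x^{i-1}),$$

*for a linear form $\lambda_i$ computable in polynomial time.*

The mediator spends all slack in $(C_i)$ on a transfer that raises welfare and hurts $P_2$. A unit of welfare gained in later rounds removes a unit of slack in round $i$, where it was worth two units. This produces the minus sign in (1). The veto slots stop the mediator from altering earlier variables by recommending objections.

## 5 Simulating Exponential Time with Safe Resolving

Let $E(s)$ be the set of EFCE payoff pairs of the game starting at state $s$. We store a concave function in the upper boundary of this set.

For a concave $3$-Lipschitz function $F$ on $[-1,1]$, let $\bar F(x)=\max_{|x'|\le1}[F(x')-3|x-x'|]$ be its extension to $\mathbb R$. Define

$$\langle x,y\rangle=(6x,\;y-6x),\qquad \chi_F(u)=u_1+u_2-\bar F(u_1/6).$$

The function $\chi_F$ is convex, strictly increasing in both coordinates, and $3$-Lipschitz in the maximum norm. Also $\chi_F(\langle x,y\rangle)=y-F(x)$ for $|x|\le1$. Inequalities between pairs are coordinatewise.

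**Definition 5 (Representation).** A state $s$ *represents $F$ with error $e$* if $\chi_F\le e$ on $E(s)$ and, for each $x\in[-1,1]$, some point of $E(s)$ is at least $\langle x,F(x)\rangle$. A *gauge* for $\theta\in(0,1)$ is a state representing $x\mapsto\theta x$ with error $0$.

**Lemma 3.** *Let the integer $Z\ge1$ bound the absolute payoffs of the states built so far.*

*(a) There is a gauge for $1/2$. Given gauges for $\theta$ and $\theta'$, one new state is a gauge for $\theta\theta'$.*

*(b) Suppose that functions $F_c$ are represented with error $e$ and that $\vartheta$ has a gauge. Let*

$$F(x)=\max_{y\in[-1,1]^d}\ \min_r\Big[\ell_r(x,y)+\sum_c\beta_{rc}F_c(a_c)\Big],$$

*where $\ell_r$ is affine, $\beta_{rc}\in[0,1]$, and each $a_c$ is $x$ or a coordinate of $y$. Suppose that all coefficients are rational combinations of $1$ and numbers with gauges, that $F$ is $3$-Lipschitz, and that $|F|,|F_c|\le8$. Then one new state represents $F$ with error $O(e+Z\vartheta)$.*

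*Each new state has $O(1)$ actions and payoffs $O(Z)$. The constants depend only on the number of terms and on the rational multipliers.*

We apply the lemma in three steps.

**(A) An accurate parabola.** For an integer $N\ge1$ and $\iota\in\{0,1\}$, let $e_N^\iota(x)$ be the distance from $x$ to the grid $(\mathbb Z+\iota/2)/N$. Put $Q_N^\iota(x)=e_N^\iota(x)^2-x^2$. On $[-1,1]$ this is the minimum of $p^2-2px$ over grid points $p\in[-1,1]$, so it is concave and $2$-Lipschitz. With $\gamma=(4N)^{-2}$,

$$Q^\iota_{4N^2}(x)=\max_{|y|\le1}\Big[\min\{Q_N^0(x)+2\gamma y,\ Q_N^1(x)-2\gamma y\}-\gamma+\gamma Q_N^\iota(y)\Big].\tag{2}$$

Each application doubles the number of digits to which we approximate $-x^2$.

**(B) One machine step.** Appendix D encodes exponentially long tapes as points of a finite set $X\subset[0,1]$, on which a machine acts by a map $f:X\to X$. The set $X$ is covered by a constant number of intervals $I_\omega\subseteq[0,1]$ at mutual distance at least a constant $\rho\in(0,1)$. On $X\cap I_\omega$, the map $f$ agrees with an affine map $f_\omega$ with bounded coefficients.

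By the minimax theorem,

$$H_\omega(x):=\operatorname{dist}(x,I_\omega)^2-x^2=\max_{|y|\le1}\ \min_{p\in I_\omega}\,[\,2p(y-x)-y^2\,],$$

and it suffices to let $p$ be an endpoint of $I_\omega$. For each $\varphi(t)\in\{t,-t,t^2\}$ and a small constant $\eta_0$, set

$$F_0^\varphi(x)=\min_\omega\Big[\eta_0\,\varphi(f_\omega(x))-\tfrac12x^2+\tfrac12H_\omega(x)\Big].\tag{3}$$

**(C) Doubling the number of steps.** Write $F_h^+,F_h^-,F_h^{\rm sq}$ for the three choices of $\varphi$. Let $\eta_{h+1}=\eta_h^2/4$ and

$$\begin{aligned}F_{h+1}^\varphi(x)=\max_{|y|,|t|\le1}\Big[&\min\{F_h^+(x)-\eta_hy,\ F_h^-(x)+\eta_hy,\ F_h^{\rm sq}(x)-\eta_ht\}\\&+\tfrac{\eta_h}4\big(F_h^\varphi(y)+t\big)\Big].\end{aligned}\tag{4}$$

We show in Appendix D that

$$F_h^\varphi(x)=\eta_h\,\varphi\big(f^{2^h}(x)\big)-x^2\qquad(x\in X),\tag{5}$$

where $f^{2^h}$ is the $2^h$-fold iterate. A constant number of new states therefore doubles the length of the simulated computation.

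## 6 Conclusion

We determined the complexity of exact subgame resolving in two-player games without chance. On explicit trees, commitment separates a polynomial-time problem from an NEXP-hard one. On stage graphs, even a committed mediator faces an EXP-complete problem in deciding whether a safe gain exists. Natural next questions concern approximate versions of credibility, and classes of games in which credible EFCEs always exist.

## References

Abreu, D.; Pearce, D.; and Stacchetti, E. 1990. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58(5).

Ben-Tal, A.; and Nemirovski, A. 2001. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26(2).

Berman, L. 1980. The complexity of logical theories. *Theoretical Computer Science* 11(1).

Bernheim, B. D.; and Ray, D. 1989. Collective dynamic consistency in repeated games. *Games and Economic Behavior* 1(4).

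Brown, N.; and Sandholm, T. 2017. Safe and nested subgame solving for imperfect-information games. In *NeurIPS*.

Burch, N.; Johanson, M.; and Bowling, M. 2014. Solving imperfect information games using decomposition. In *AAAI*.

Cheval, V.; Horn, F.; Paul, S.; and Shirmohammadi, M. 2025. On the complexity of the optimal correlated equilibria in extensive-form games. arXiv:2507.11509.

Doval, L.; and Skreta, V. 2022. Mechanism design with limited commitment. *Econometrica* 90(4).

Fischer, M. J.; and Rabin, M. O. 1974. Super-exponential complexity of Presburger arithmetic. *SIAM–AMS Proceedings* 7.

Gan, J.; and Majumdar, R. 2025. Value-set iteration: Computing optimal correlated equilibria in infinite-horizon multi-player stochastic games. arXiv:2506.07186.

Jeroslow, R. G. 1985. The polynomial hierarchy and a simple model for competitive analysis. *Mathematical Programming* 32.

Kydland, F. E.; and Prescott, E. C. 1977. Rules rather than discretion: The inconsistency of optimal plans. *Journal of Political Economy* 85(3).

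Li, B.; and Huang, L. 2026. Safe subgame resolving in multiplayer games. arXiv:2611.25981.

Ling, C. K.; and Brown, N. 2021. Safe search for Stackelberg equilibria in extensive-form games. In *AAAI*.

Ling, C. K.; and Fang, F. 2022. Safe subgame resolving for extensive form correlated equilibrium. In *AAAI*. arXiv:2212.14317.

Murray, C.; and Gordon, G. 2007. Finding correlated equilibria in general sum stochastic games. Technical report, Carnegie Mellon University.

Siegelmann, H. T.; and Sontag, E. D. 1995. On the computational power of neural nets. *Journal of Computer and System Sciences* 50(1).

Sontag, E. D. 1985. Real addition and the polynomial hierarchy. *Information Processing Letters* 20(3).

Stockmeyer, L. J. 1976. The polynomial-time hierarchy. *Theoretical Computer Science* 3(1).

Stockmeyer, L. J.; and Meyer, A. R. 1973. Word problems requiring exponential time. In *STOC*.

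Strotz, R. H. 1955. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies* 23(3).

von Stengel, B.; and Forges, F. 2008. Extensive-form correlated equilibrium: Definition and computational complexity. *Mathematics of Operations Research* 33(4).

Yarotsky, D. 2017. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

Zhang, H.; Cheng, Y.; and Conitzer, V. 2023. Efficiently solving turn-taking stochastic games with extensive-form correlation. In *EC*. arXiv:2412.16934.

## A Proof of Lemma 1

A *formula* is built from variables and rational constants by addition, rational scaling, min and max. For a formula $g$ and $k$ blocks ranging over unit cubes, let

$$v=\max_{x^0}\min_{x^1}\max_{x^2}\cdots\, g(x^0,\dots,x^{k-1}).$$

By compactness, $v\ge0$ if and only if $\exists x^0\,\forall x^1\cdots(g\ge0)$. We prove hardness for this problem and then convert it to a ladder.

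**Fixed $k$.** Truth of quantified Boolean formulas with $k$ blocks, the first existential, is $\Sigma_k^p$-hard (Stockmeyer 1976). Push negations to the literals and replace $\wedge,\vee$ by $\min,\max$. Replace the literals $x,\neg x$ by $x-1,\,-x$ for an existential variable, and by $x-\frac12,\,\frac12-x$ for a universal one.

Read "nonnegative" as "true". The maximizer can make either literal of its variable true, but never both. The minimizer can make either literal of its variable false, but never both. By monotonicity, $v\ge0$ exactly when the Boolean sentence is true.

**Unrestricted $k$.** Fix a language in $\mathrm{AEXP}_{\rm pol}$ and an input $w$. List the machine's choices in each phase as a string. Membership then takes the form

$$\exists s_1\,\forall s_2\cdots s_K\in\{0,1\}^{2^n}:\ \text{a deterministic test accepts }(w,s_1,\dots,s_K).$$

Here $K$ and $n$ are polynomial in $|w|$, and the test takes time $2^{\mathrm{poly}(|w|)}$.

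Consider a nondeterministic two-stack machine with additional registers $y_1,\dots,y_K\in[0,1]$. It may read a bit $b$ from $y_j$ by setting $y_j\leftarrow2y_j-b$, provided the result lies in $[0,1]$.

With $w$ in its finite control, the machine reads $2^n+2$ bits from each register. It rejects if the bits from an existential register do not end in $01$. Otherwise it runs the test on the first $2^n$ bits of each register. It finishes within $2^N$ steps, for a polynomial $N$, and then idles.

We claim that $w$ is in the language if and only if

$$\exists y_1\,\forall y_2\cdots y_K\in[0,1]:\ \text{some run accepts}.$$

Suppose $w$ is in the language. The existential player follows its winning strategy, plays a string $s$ as the binary number $0.s01$, and interprets each opposing number by any string readable from it. Some run then accepts.

Otherwise the universal player follows its own winning strategy with the same encoding. Every string readable from $0.s01$ begins with $s$. An existential number lies in at most one of the intervals $[0.s01,\,0.s10]$. So it either determines a single string $s$ or causes every run to reject. This proves the claim.

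Encode the control state by a rational in $[0,1]$, and a stack $b_1b_2\cdots$, top first, by $\sum_i(2b_i+1)4^{-i}$. An empty stack has value $0$, while top bits $0$ and $1$ give values in $[\frac14,\frac12]$ and $[\frac34,1]$. Pushes and pops are affine. Hence the step relation on configurations in a unit cube is a union of polynomially many polytopes.

Let $\Delta_0(u,u')$ be the minimum, over these polytopes, of the largest constraint violation, taken to be $0$ inside the polytope. This is a formula with a Lipschitz constant $\Lambda$ of polynomially many bits in the maximum norm. Define

$$\Delta_{h+1}(u,u')=\min_{z}\max\{\Delta_h(u,z),\Delta_h(z,u')\}.$$

Each $\Delta_h$ is nonnegative and $\Lambda$-Lipschitz, and vanishes exactly on pairs joined by $2^h$ steps. The Lipschitz bound gives

$$\max\{\Delta_h(p),\Delta_h(p')\}=\max_q\big[\Delta_h(q)-\Lambda\min\{\|q-p\|_\infty,\|q-p'\|_\infty\}\big],$$

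where $q$ ranges over pairs of points in the cube. The right side mentions $\Delta_h$ once. So $\Delta_N$ unrolls into $2N$ alternating blocks applied to a formula of polynomial size.

Finally, some run accepts if and only if

$$\max_{u}\big[-\Delta_N(\mathrm{start}(y),u)-|\mathrm{control}(u)-\mathrm{accept}|\big]\ge0.$$

Prefixing the blocks $y_1,\dots,y_K$ and merging adjacent blocks of the same kind completes the reduction.

**From formulas to ladders.** Replace each variable $x$ of $g$ by $\min(x,1)$, so that caps in $[1,2]$ do not affect $v$. Compute $\hat g=(-1)^{k-1}g$ by gates $z_j=\min(a_j,b_j)$, $j\le T$, followed by an affine output $o(x,z)$. Here $a_j,b_j$ are affine in $x$ and the earlier gates.

For arbitrary values of $z$, put

$$n_j=\min(a_j,b_j)-z_j,\qquad \epsilon=\max\{0,-n_1,\dots,-n_T\}.$$

Then $|n_j|\le n_j+2\epsilon$. Propagating errors through the gates gives a number $R>0$ of polynomially many bits with $o(x,z)\le\hat g(x)+R\sum_j|n_j|$.

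Append $z$ to block $k-1$, and let block $k$ be a new vector $y$. Set $g_i=0$ for $i<k-1$ and

$$g_{k-1}=o-2RT\epsilon,\qquad g_k=R\Big(\sum_jy_j-T\max\{0,\max_j(y_j-n_j)\}\Big).$$

Both are minima of $2T+1$ affine functions.

The maximum of $g_k$ is $V_k=R\sum_jn_j$, attained at $y_j=n_j$. Hence

$$g_{k-1}-V_k=o-R\sum_j(n_j+2\epsilon)\le\hat g,$$

with equality at the true gate values.

Rescale $z$, and then $y$, affinely so that these maximizers lie in the unit cube whenever the preceding variables lie in $[0,2]$. For all caps we get $V_{k-1}=\max_{x^{k-1}}\hat g$, and therefore $V_0=v$. ∎

## B Proof of Theorem 1

### Obedient plans

**Lemma 4.** *Let $\xi$ enter $S_i$ in balance.*

*(a) If $\xi$ is obedient in $S_i$, then obedient play in $S_i$ involves no objection and no withholding, and the profile satisfies $(C_h)$ for all $h\ge i$.*

*(b) Any values $x_j\in[0,m_j]$ for the slots of rounds $\ge i$ that satisfy these constraints arise from a refinement that is obedient in $S_i$.*

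*Proof.* (a) Fix $h\ge i$. In slot $d_h$, bit $0$ guarantees $P_1$ the payoff $0$. Bit $1$ gives $-1$ after an objection in round $h$, and $0$ otherwise. Obedience therefore gives probability zero to a round-$h$ objection at slot $d_h$ with bit $1$.

At every other node of $P_2$'s round-$h$ infoset, passing to the end and paying is strictly better than any objection, whatever bit $P_1$ later picks. Indeed, the advantage is the value of $U_{>h}+A_{hr}$ at the resulting slot and bit, which is positive by the choice of $\kappa_h$. So objections in round $h$ have probability zero.

Withholding has probability zero because paying is strictly better. Obedience to the round-$h$ pass now reads $(C_h)$.

(b) Draw a pure profile from a distribution inducing $\xi$, and overwrite its actions in $S_i$ as follows:

- Each bit in $S_i$ is independently $1$ with probability $x_j/m_j$.
- $P_2$ always passes.
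- At the payment node of $t_h$, $P_2$ pays exactly when the drawn strategy of $P_1$ selects $t_h$ and bit $1$.

This gives a refinement with the required profile.

In $S_i$, obedience gives $P_1$ at least $0$. A deviation gives $0$, since an unrecommended transfer is withheld. For $P_2$, paying is optimal and the passes are obedient by $(C_h)$. Its other triggers are never reached. ∎

### Proof of Lemma 2

For any profile, put $Y_h=\frac12g_h+U_{>h}+\kappa_h\sum_jm_j$. All coordinates lie in $[0,2]$, so the first two terms total at most $2\kappa_h$ in absolute value. Since $3\le J\le\sum_jm_j\le2J$, we have $0\le Y_h\le D_h$.

Constraint $(C_h)$ says $2x_{t_h}+x_{d_h}\le2m_{t_h}+Y_h/D_h$. Under it,

$$W_h=2D_h\big(x_{d_h}+(2x_{t_h}+x_{d_h})\big)\le2Y_h+2D_h(m_{d_h}+2m_{t_h}).\tag{6}$$

Equality holds exactly when $x_{d_h}=m_{d_h}$ and $(C_h)$ is tight. These conditions give

$$x_{t_h}=m_{t_h}+\tfrac12(Y_h/D_h-m_{d_h}),$$

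which lies in $[0,m_{t_h}]$. So greedy profiles exist: choose the data blocks in increasing order of rounds, and then the transfers in decreasing order. By Lemma 4(b), obedient refinements realize them.

Write $\simeq$ for equality up to a fixed linear form in $m$. We prove the characterization of stability by downward induction on $i$, together with

$$W_{\ge i}\simeq V_i\simeq-U_{\ge i}\quad\text{for profiles greedy from round }i.$$

The induction starts from empty sums and empty conditions at $i=k+1$.

By Lemma 4(a), a plan obedient in $S_i$ has the same profile at all later subgames. By the induction hypothesis, it is admissible in $S_i$ exactly when that profile is greedy from round $i+1$. By Lemma 4, the profiles of admissible refinements are thus exactly those that are greedy from round $i+1$ and satisfy $(C_i)$. Among these refinements, welfare is a constant plus $M_*W_{\ge i}$.

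By (6), $W_{\ge i}$ is at most

$$2Y_i+2D_i(m_{d_i}+2m_{t_i})+W_{>i}\ \simeq\ g_i+2U_{>i}+W_{>i}\ \simeq\ g_i-V_{i+1}.$$

The last expression is at most $V_i$. Both bounds are tight exactly when the profile is greedy from round $i$. This proves the characterization and $W_{\ge i}\simeq V_i$.

For a greedy profile, $U_h=8D_hm_{d_h}-W_h$ for every $h\ge i$, so $U_{\ge i}\simeq-V_i$. The suppressed forms obey a linear recursion with constant multipliers, so they are computable in polynomial time. ∎

### Hardness

Let $\kappa_0\ge1$ bound the absolute payoffs of $P_2$ in $S_1$, and put $D_0=8J\kappa_0$. The objections of round $0$ pay $P_2$

$$\lambda_1(m)-\ell_{0r},\qquad D_0(m_*-m_j)+\kappa_0\mathbf 1,\qquad D_0(m_j-2m_*)+\kappa_0\mathbf 1,$$

for every $r$ and every $j\ne*$.

Let $C$ bound all absolute payoffs defined so far. Give $P_1$ the payoff $-2C$ at these objections. Add $C$ to $P_2$'s payoff at every leaf except opting out, and divide all payoffs by $2C$.

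The shift and scaling affect neither obedience nor stability, so we check those in the original units. The final payoffs lie in $[-1,1]$, and round-$0$ objections have welfare at most $0$.

The pure plan in which $P_1$ opts out and $P_2$ objects in round $0$ is an EFCE of welfare $0$. It is credible, since no scheduled subgame is reached.

**If welfare is positive, then $V_0\ge0$.** A credible EFCE of positive welfare enters $S_1$ with positive probability. Obeying the round-$0$ pass gives $P_2$ at most $\kappa_0\sum_jM_j$. The last two kinds of objection therefore force $M_*\le M_j\le2M_*$ for all $j$, so the entry is in balance.

By Lemma 2, obeying gives exactly $M_*(\lambda_1(m)-V_1(x^0))$. The first kind of objection then forces $\ell_{0r}(x^0)\ge V_1(x^0)$ for all $r$. Hence $V_0\ge0$.

**If $V_0\ge0$, then welfare $1/2$ is attainable.** Set $m_*=1$ and $m_j=3/2$ otherwise. Choose $x^0$ optimally and extend it to a profile greedy from round $1$. Draw the slot in proportion to $m$, and give advice in all rounds as in Lemma 4(b). By Lemma 2, this plan is stable in every $S_i$.

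Before $S_1$, obedience gives $P_1$ at least $0$, and any deviation gives $0$. For $P_2$, the first kind of objection is unprofitable because $g_0(x^0)-V_1(x^0)=V_0\ge0$. The other two kinds pay, in units of $M_*$,

$$-D_0/2+\kappa_0\sum_jm_j\ \le\ -\kappa_0\sum_jm_j,$$

so they are unprofitable too. The plan is a credible EFCE. Since $W\ge0$, its welfare after rescaling is at least $1/2$.

Lemma 1 now gives both hardness claims.

### Membership

We express the problem in the theory of linear inequalities over the reals. By quantifying over the intermediate values in the computation of $\delta^*$, we obtain both an existential and a universal definition of obedience, each of polynomial size.

**Fixed depth.** In a smallest scheduled subgame, Definition 2 gives a universal definition of stability. There is also an existential one. Stability says that $\xi$, with suitable auxiliary values, is optimal for an LP in which $\xi$ enters only through the right-hand side. Primal feasibility, dual feasibility and complementary slackness express this as a Boolean combination of linear inequalities.

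Each further level of nesting adds one universal block, over competing refinements. So stability in a subgame at the top of a longest chain of $h\ge2$ scheduled subgames is $\Pi_{h-1}$. Quantifying over $\xi$ gives a $\Sigma_k$ sentence of size $2^k\mathrm{poly}$. Sontag's theorem places the problem in $\Sigma_k^p$.

**Unrestricted depth.** We must avoid the factor $2^k$. Let $\mathrm{Adm}_S(\xi,a)$ and $\mathrm{St}_S(\xi,b)$ say that $a,b\in\{0,1\}$ are the truth values of admissibility and stability. The formula $\mathrm{Adm}_S$ needs $\mathrm{St}_{S'}$ once for each maximal scheduled $S'\subsetneq S$.

Let $\mathrm{Imp}(\xi',a')$ say that $a'=1$ and that $\xi'$ is a refinement of $\xi$ in $S$ with higher welfare. With $\xi^0=\xi$, define $\mathrm{St}_S(\xi,b)$ as

$$\begin{aligned}\exists\xi^1\,\forall\xi^2\,\exists a^0,a^1,a^2:\ &\Big[\forall\zeta,a:\ \bigvee_{j=0}^2(\zeta,a)=(\xi^j,a^j)\Rightarrow\mathrm{Adm}_S(\zeta,a)\Big]\\ \wedge\ &\Big[\big(b=1\wedge a^0=1\wedge\neg\mathrm{Imp}(\xi^2,a^2)\big)\\ &\quad\vee\big(b=0\wedge(a^0=0\vee\mathrm{Imp}(\xi^1,a^1))\big)\Big].\end{aligned}$$

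The first bracket forces the three $a^j$ to be correct while mentioning $\mathrm{Adm}_S$ once. The full sentence has polynomial size, and Berman's theorem applies. ∎

## C Proof of Lemma 3

### One stage can enforce a linear program

A *program* consists of a polytope $P\subseteq[-1,1]^q$ given by inequalities, an affine map $\pi:\mathbb R^q\to\mathbb R^2$, and a list of *calls*. Call $c$ has an existing state $s_c$, an affine map $\psi_c:\mathbb R^q\to\mathbb R^2$, and a weight $\mu_c(z)$. The weight is $0$, $1$, or a coordinate of $z$ that is nonnegative on $P$.

A *solution* is a point $z\in P$ with payoffs $w_c\in E(s_c)$ such that $\mu_c(z)w_c\ge\psi_c(z)$ for all $c$. Its *slack* is $\varsigma=\sum_c\|\mu_cw_c-\psi_c\|_1$. Let $\|\pi\|$ be the maximum of $\|\pi(z)\|_\infty$ on the cube.

**Lemma 5.** *Let $Z\ge1$ bound the absolute coefficients of a program and the absolute existing payoffs. There is $C=O(Z)$ such that, for every $M\ge C$, one new state $s$ has the following properties.*

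*(a) For every solution, some point of $E(s)$ is at least $\pi(z)$.*

*(b) Every point of $E(s)$ is a convex combination of points of two kinds: points within $(2+\|\pi\|)\varsigma$ of $\pi(z)$ in the maximum norm, for some solution, and "bad" points with one coordinate $-M$ and the other in $[-M,C]$.*

*The state has $O(1)$ actions and absolute payoffs at most $M$. The constants depend only on the numbers of variables, inequalities and calls.*

*Proof.* Add three dummy calls with $\mu=0$, $\psi=0$, and the payoff $(0,0)$ in place of a state.

**Masses.** We use mass variables $p_0=\tau$ and $p_j=\tau(2+z_j)$ for $1\le j\le q$. We add one *tag* variable, equal to $\tau$, for each call, and one *filler* variable. For affine $\phi$, the product $\tau\phi(z)$ is a linear form in $p_0,\dots,p_q$.

The *regular* rows, and likewise the regular columns, are indexed by the mass variables $j$ and the calls $c$. The *good* cells and their intended masses are:

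- $(j,j)$, with mass $p_j$;
- $(j,c)$ and $(c,j)$, with mass $p_j$, unless $j$ is the tag of $c$;
- $(c,c)$, with mass $\tau\mu_c(z)$.

Let $\Gamma$ be four times the number of good cells. Define the filler so that the intended masses total $\Gamma\tau$. It is then at least $\tau$.

The intended vectors $p$, for $z\in P$ and $\tau\ge0$, are described by homogeneous linear inequalities, each involving at most one tag. These include $\tau\le p_j\le3\tau$ for $1\le j\le q$, so $\tau=0$ forces $p=0$.

**Payoffs.** Cell $(c,c)$ leads to $s_c$. The cells $(j,j)$ have terminal payoffs whose sum, weighted by the $p_j$, is $\Gamma\tau\pi(z)-\tau\sum_c\psi_c(z)$. The other good cells pay $(0,0)$. The remaining regular cells pay $(-M,-M)$.

**Tests.** Let $a$ be a regular row and $L$ a linear form in the masses of its good cells. The *test* of $a$ by $L$ is an extra row. In each column $b$ for which $(a,b)$ is good, it pays $P_1$ the corresponding coefficient of $L$ and pays $P_2$ the amount $-M$. Elsewhere it pays $(-M,-M)$. Tests of columns are symmetric.

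Outside the good cells of $a$, both row $a$ and its test pay $P_1$ exactly $-M$. So the test is an unprofitable deviation from $a$ exactly when $P_1$'s mass-weighted payoff from those good cells is at least $L$. If all these cells are terminal, a test can therefore impose any homogeneous linear inequality on their masses.

Let $p_{cc}$ and $w_c$ be the actual mass and continuation payoff of cell $(c,c)$. We use the following tests.

1. Row $j$ and column $j$ force all their good cells to have equal mass.
2. The dummy rows impose the inequalities describing the intended $p$. Each inequality involves at most one tag, so some dummy row contains all its variables.
3. Row $c$ for $i=1$, and column $c$ for $i=2$, use two tests each to impose

$$p_{cc}w_{c,i}\ge\tau\psi_{c,i}+2Z\,|p_{cc}-\tau\mu_c|.\tag{7}$$

Let $C_0=O(Z)$, with $C_0\ge Z$, bound all absolute payoffs other than the new entries $-M$. Set $C=2\Gamma C_0$.

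**Proof of (a).** Use the intended masses with $\tau=1/\Gamma$. Below $(c,c)$, independently draw an EFCE with payoff $w_c$. All later triggers are obedient, and each regular row passes its own tests.

For distinct regular rows $a,a'$, there is a good cell $(a,b)$ of mass at least $\tau$ such that $(a',b)$ is not good. Choose $b$ as follows.

| $a$ | $a'$ | $b$ |
|---|---|---|
| variable | variable | $a$ |
| variable | call | a call other than $a'$ whose tag is not $a$ |
| call | call | the tag of $a'$ |
| call | variable | $p_0$ or the filler, whichever differs from $a'$ |

Deviating from $a$ to $a'$, or to a test of $a'$, thus yields at most $C_0-M\tau\le-C_0$. Obedience yields at least $-C_0$. Columns are symmetric, so we have an EFCE. Its payoff is $\pi(z)+\tau\sum_c(\mu_cw_c-\psi_c)\ge\pi(z)$.

**Proof of (b).** Take any EFCE. The incentive constraints below $(c,c)$ are $p_{cc}$ times those of the conditional plan. Hence $w_c\in E(s_c)$ when $p_{cc}>0$. When $p_{cc}=0$, choose any $w_c\in E(s_c)$.

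The first two groups of tests force the variable cells to have intended masses for some $\tau\ge0$. Put $\Delta_c=|p_{cc}-\tau\mu_c|$. Since $|w_{c,i}|\le Z$, inequality (7) gives

$$\tau(\mu_cw_{c,i}-\psi_{c,i})\ge Z\Delta_c.$$

If $\tau=0$, no good cell has mass. Otherwise $(z,w)$ is a solution and $Z\sum_c\Delta_c\le\tau\varsigma$.

In the latter case the good cells have total mass $G\ge\tau$, with $|G-\Gamma\tau|\le\tau\varsigma$. Their mass-weighted payoff is

$$\Gamma\tau\pi(z)+\sum_c(p_{cc}w_c-\tau\psi_c),$$

which is within $2\tau\varsigma$ of $\Gamma\tau\pi(z)$. After division by $G$, it is within $(2+\|\pi\|)\varsigma$ of $\pi(z)$. Every other cell pays a bad point. ∎

### From programs to functions

Suppose that $\pi=\langle x,y_0\rangle$ with $|x|\le1$ and $|y_0|\le8$, and that $F$ is concave and $3$-Lipschitz with $|F|\le8$. Variables with range $[-8,8]$ are rescaled to fit Lemma 5. Assume that:

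- for each $x$, some solution has $y_0=F(x)$;
- every solution has $y_0\le F(x)+e$ and slack at most $\varsigma$.

Apply Lemma 5 with $M=2C+16$. Since $\chi_F(u)\le u_1+u_2+|u_1|/2+8$, every bad point has $\chi_F\le0$. Points of the other kind have $\chi_F\le e+O(\varsigma)$. By convexity of $\chi_F$, the new state represents $F$ with error $e+O(\varsigma)$.

**Exact multiplication.** Call a gauge for $\theta$ twice with weight $1$, using $\psi=\langle a,b\rangle$ and $\psi=\langle-a,-b\rangle$, where $|a|\le1$. The two calls are satisfiable exactly when $b=\theta a$. They then have zero slack, because $\chi$ is strictly increasing.

Programs may therefore contain equations $b=\theta a$ at no cost in error. The program $y_0=x/2$, and the program $x'=\theta x$, $y_0=\theta'x'$, prove part (a).

**Calls of negligible weight.** To impose $b\le F_c(a)$, introduce $\mu=\vartheta$, $a'=\vartheta a$ and $b'=\vartheta b$ by exact multiplication. Call the state for $F_c$ with weight $\mu$ and $\psi=\langle a',b'\rangle$.

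This call says $w_c\ge\langle a,b\rangle$. It is satisfiable when $b\le F_c(a)$, it implies $b\le F_c(a)+e$, and its slack is $O(Z\vartheta)$.

For part (b), impose $b_c\le F_c(a_c)$ in this way, together with $y_0\le\ell_r+\sum_c\beta_{rc}b_c$ for all $r$. Products with gauged numbers use exact multiplication. The value $y_0=F(x)$ is attainable. Since $\beta_{rc}\in[0,1]$, every solution has $y_0\le F(x)+O(e)$. The error is $O(e+Z\vartheta)$. ∎

## D Proof of Theorem 2 and Corollary 1

Both problems are in EXP: unfold the graph and solve the LP of von Stengel and Forges, with the safety bounds as right-hand sides in the second case. We now prove hardness.

**Encoding the machine.** Fix a deterministic one-tape machine for an EXP-complete language. For an input $w$, choose a sufficiently large $n=\mathrm{poly}(|w|)$. We may assume the following:

- The computation fits in a tableau whose rows have $2^n$ cells.
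- The input begins in the second cell, and the head never visits the first or last cell.
- Before step $2^n$, the machine erases its tape and stops on the second cell in an accepting or rejecting state.

Write the rows one after another as $a_0,a_1,\dots$, and let $L=2^n+1$. The machine's local rule $R$ gives

$$a_{t+L}=R(a_t,a_{t+1},a_{t+2}).$$

This also holds across row boundaries, where the cells are blank.

Identify tableau symbols with even digits in a constant base $B$ that is a power of two. Let blank be $0$, and give the accepting symbol a larger digit than the rejecting one. Let $X$ consist of the numbers $0.c_1\cdots c_L$ whose digits are symbols.

For a triple of symbols $\omega$, put

$$I_\omega=[0.\omega,\ 0.\omega+B^{-3}],\qquad f_\omega(x)=Bx-\omega_1+R(\omega)B^{-L}.$$

The intervals are at distance at least $\rho=B^{-3}$, and the $f_\omega$ define a map $f:X\to X$ that advances the window by one symbol.

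The initial window $x_0$ has $O(|w|)$ digits before its trailing zeros. After $2^{2n}$ steps it becomes one of two constants $x_{\rm acc}>x_{\rm rej}$, according to the machine's answer.

**Proof of (2).** Since $e_N^0+e_N^1=1/(2N)$, there is $y^*\in[-1,1]$ with

$$e_N^0(x)=\frac{1-y^*}{4N},\qquad e_N^1(x)=\frac{1+y^*}{4N}.$$

The bracket in (2) equals

$$-x^2+\gamma (y^*)^2-2\gamma|y-y^*|+\gamma Q_N^\iota(y).$$

As $Q_N^\iota$ is $2$-Lipschitz, the maximum is attained at $y=y^*$, where it equals $-x^2+\gamma e_N^\iota(y^*)^2$.

Now $y^*$ differs from $\pm4Nx$ by an integer, and $e_N^\iota$ is even with period $1/N$. Thus $e_N^\iota(y^*)=4N e^\iota_{4N^2}(x)$, which proves (2).

**Proof of (5).** Choose a power of two $\eta_0$ so small that each polynomial $\eta_0\varphi(f_\omega)$ has value, derivative and quadratic coefficient at most $\rho^2/4$ in absolute value on $[-1,1]$. Then the coefficient of $-x^2$ in (3) lies in $[0,1]$, and $F_0^\varphi$ is concave and $3$-Lipschitz.

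The bracket in (3) equals

$$\eta_0\varphi(f_\omega(x))+\tfrac12\operatorname{dist}(x,I_\omega)^2-x^2.$$

For $x\in X$, any interval not containing $x$ incurs a penalty of at least $\rho^2/2$. So the interval containing $x$ attains the minimum, which gives (5) for $h=0$.

The recursion (4) preserves concavity, because its bracket is jointly concave. It also preserves the Lipschitz constant $3$.

Assume (5) for $h$. Let $x\in X$ and $y^*=f^{2^h}(x)\in X$. The minimum in (4) equals $-x^2-\eta_h\Delta$, where

$$\Delta=\max\{|y-y^*|,\ t-(y^*)^2\}\ge0.$$

By the Lipschitz bound and (5) at $y^*$,

$$F_h^\varphi(y)+t\le F_h^\varphi(y^*)+(y^*)^2+4\Delta=\eta_h\varphi\big(f^{2^h}(y^*)\big)+4\Delta.$$

The bracket is therefore at most $\eta_{h+1}\varphi(f^{2^{h+1}}(x))-x^2$. Equality holds at $y=y^*$, $t=(y^*)^2$. This proves (5), and with the Lipschitz bound it also gives $|F_h^\varphi|\le8$.

**Size and error.** Starting from $N=1$, the successive values of $\gamma$ in (2) are $\gamma_h=16^{-2^h}$. Put $\vartheta=\gamma_{3n}$.

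By Lemma 3(a), $O(n)$ states give gauges for all $\gamma_h$ with $h\le3n$, all $\eta_h$ with $h\le2n$, and for $B^{-L}$ and $B^{-2L}$.

The functions $Q_1^\iota$ are minima of at most three affine functions. After $3n$ applications of (2), the function $Q_N^0$ exceeds $-x^2$ by between $0$ and $4\vartheta$. Its state thus represents $-x^2$, with $4\vartheta$ added to the error. Lemma 3(b) next gives states for the $H_\omega$ and for all $F_h^\varphi$ with $h\le2n$.

In total there are $O(n)$ states, each with $O(1)$ actions. Payoffs are $2^{O(n)}$, and errors are at most $e=2^{O(n)}\vartheta$. Since $\eta_{2n}=4(\eta_0/4)^{2^{2n}}$, for large $n$ we have

$$e<\eta_{2n}(x_{\rm acc}-x_{\rm rej}).$$

**The root.** Using the devices of Appendix C, form the constant-size program

$$b\le F_{2n}^+(x_0),\qquad b\ge\eta_{2n}x_{\rm acc}-x_0^2,\qquad\pi\equiv(Z,Z).$$

By (5) and the error bound, it has a solution exactly when the machine accepts.

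Apply Lemma 5 with $M=C$. Add one row and one column that meet in a cell paying $(0,0)$ and pay $(-M,-M)$ elsewhere. The proof of the lemma is unchanged, except that $(0,0)$ joins the bad points.

The blueprint plays this new cell, and arbitrary cells at the other states. It is an EFCE of welfare $0$, so its safe refinements are exactly the EFCEs.

If the machine accepts, some EFCE has welfare at least $2Z$. If it rejects, no EFCE puts mass on a good cell of the root, and every other cell has welfare at most $0$. All payoffs are $O(Z)$, so scaling them into $[-1,1]$ leaves a constant gap $\alpha$. This proves Theorem 2.

For Corollary 1, a safe resolver never recommends a good root cell on a rejecting instance. On an accepting instance, it must do so with positive probability in order to improve welfare. The support of its first recommendation therefore decides an EXP-complete language. Both claims follow, since $\mathrm P\ne\mathrm{EXP}$ by the time hierarchy theorem. ∎
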